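# A Short Proof of the Primal-Dual Guarantee for the Strong Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melkonian and Tardos proved that their primal-dual algorithm finds, for nonnegative arc costs, a strongly connected spanning subgraph of cost at most three times the optimum. We give a short proof of their main theorem. Every minimal augmentation lies in the union of an in-tree and an out-tree, and the theorem follows by counting the leaves of these trees. One further lemma about the same trees lowers the factor to 5/2. A family of instances shows that no smaller constant holds for this algorithm, which refutes the conjectured factor $2-2/n$ on $n$ nodes.

(*Networks-Graphs; Approximation Algorithms; Analysis of Algorithms*)

## 1. Introduction

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ nodes and arc costs $c_e\ge0$. Call $A\subseteq E$ *feasible* if $(V,A)$ is strongly connected. The *strong connectivity problem* asks for a cheapest feasible set. Writing $\delta^+(U)$ for the arcs that leave $U$, we can state it as

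$$
(IP)\qquad \min\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad\sum_{e\in\delta^+(U)}x_e\ge1\ \ (\emptyset\ne U\subsetneq V),\qquad x\in\{0,1\}^E .
$$

We denote the optimal value by $OPT$.

The problem is NP-hard. Frederickson and JáJá (1981) obtained a factor of two by joining a cheapest in-branching to a cheapest out-branching with the same root. Hajiaghayi and Yun (2026) recently obtained $2-\varepsilon$ for a very small constant $\varepsilon>0$.

Our subject is the primal-dual algorithm of Melkonian and Tardos (2005), which carries the method of Goemans and Williamson (1995) over to this directed problem. Their main theorem is a degree inequality for minimal augmentations, and it yields a factor of three. To prove it, they use three transformations to bring the partial solution to a normal form. They then argue by induction, contracting cycles and treating directed cycles and trees of opposite arc pairs as base cases. We know of no other published proof. They also show that the constant in the inequality cannot be below 5/2, and they conjecture that the algorithm itself has ratio $2-2/n$.

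We prove their inequality by a direct count, with no normal form and no induction. The ingredients are classical:

- Covering a strongly connected graph by two trees with a common root is the idea of Frederickson and JáJá. It is also the usual way to see that a minimally strongly connected digraph has at most $2n-2$ arcs.
- Restricting attention to source and sink components goes back to Eswaran and Tarjan (1976).
- Bounding degrees in a tree by its number of leaves is the counting step of Goemans and Williamson.

What we add is the choice of trees. They are pruned so that the leaves of one are sources and the leaves of the other are sinks. The same choice lets us show that the worst-case ratio of the algorithm is exactly 5/2. This settles the analysis of this algorithm, but does not improve the best ratio known for the problem.

Section 2 recalls the algorithm. Section 3.1 contains the whole of the new proof. Sections 3.2 and 3.3, on which that proof does not depend, give the factor 5/2 and the matching example. Section 4 mentions an open question.

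## 2. Primal-Dual Algorithm

Nothing in this section is new. It is included to make the paper self-contained.

### 2.1 The General Scheme

The dual of the linear relaxation of $(IP)$ is

$$
\max\sum_U y_U\quad\text{s.t.}\quad\sum_{U:\,e\in\delta^+(U)}y_U\le c_e\ \ (e\in E),\qquad y\ge0 .
$$

An arc is *tight* if its dual constraint holds with equality. For each infeasible $A$, the algorithm uses a nonempty family $Violated(A)$ of nonempty proper subsets of $V$ that no arc of $A$ leaves.

**Algorithm 2.1 (Primal-Dual)**

1. Start with $A=\emptyset$ and $y=0$.
2. While $A$ is infeasible, raise all $y_U$ with $U\in Violated(A)$ by a common amount, possibly zero, until some arc outside $A$ is tight. Add one such arc to $A$.
3. Examine the arcs of $A$ from the last added to the first, deleting each one whose removal leaves the current set feasible. Return the remaining set $A_f$.

The vector $y$ stays dual feasible, and the arcs of $A$ stay tight.

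**Definition 1.** A set $B\subseteq E$ is a *minimal augmentation* of $A$ if $A\cup B$ is feasible and $A\cup(B-e)$ is infeasible for every $e\in B$.

**Theorem 1 (Goemans and Williamson).** *Suppose that every infeasible $A$ and every minimal augmentation $B$ of $A$ satisfy*

$$
\sum_{U\in Violated(A)}|\delta^+(U)\cap B|\ \le\ \alpha\,|Violated(A)|. \tag{1}
$$

*Then $c(A_f)\le\alpha\sum_Uy_U\le\alpha\cdot OPT$.*

**Proof.** Let $A_i$ be the current set at the start of iteration $i$, let $\theta_i$ be the increase in that iteration, and put $B_i=A_f-A_i$. When Step 3 examined an arc $e\in B_i$, the current set contained $A_i\cup B_i$ and was infeasible without $e$. Hence $B_i$ is a minimal augmentation of $A_i$. The arcs of $A_f$ are tight, and no arc of $A_i$ leaves a set of $Violated(A_i)$, so

$$
c(A_f)=\sum_i\theta_i\sum_{U\in Violated(A_i)}|\delta^+(U)\cap B_i|\ \le\ \alpha\sum_i\theta_i\,|Violated(A_i)|=\alpha\sum_Uy_U .
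$$

Weak duality gives the last inequality of the theorem. □

### 2.2 The Violated Subsets

The strongly connected components of $(V,A)$ are called *cells*. A cell is a *source* if no arc of $A$ enters it, and a *sink* if no arc of $A$ leaves it. A cell may be both. Melkonian and Tardos take $Violated(A)$ to consist of the sinks and the complements of the sources. We use this rule from now on.

## 3. Approximation Guarantee

The following is the main theorem of Melkonian and Tardos (2005, Theorem 2). With Theorem 1, it shows that Algorithm 2.1 is a three-approximation algorithm.

**Theorem 2.** *If $A$ is infeasible and $B$ is a minimal augmentation of $A$, then*

$$
\sum_{U\in Violated(A)}|\delta^+(U)\cap B|\ \le\ 3\,|Violated(A)|.
$$

We begin by fixing notation. Let $H$ be the graph obtained from $(V,A\cup B)$ by contracting each cell to a node, dropping loops and keeping parallel arcs. Then $H$ is strongly connected, $H-e$ is not strongly connected for any $e\in B$, and the arcs of $A$ form an acyclic subgraph of $H$.

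Let $S$ be the set of sources and $T$ the set of sinks. For an arc set $F$, let $d_F^+(X)$ and $d_F^-(X)$ be the sums of the out-degrees and of the in-degrees, in $F$, of the nodes in $X$. Put

$$
\Lambda=d_B^+(T)+d_B^-(S),\qquad \rho=|S|+|T| .
$$

An arc leaves the complement of a source exactly when it enters the source. Therefore (1) is equivalent to $\Lambda\le\alpha\rho$. (A violated set can arise from both a sink and a source only when there are exactly two cells. In that case every violated set does, and both sides of (1) are doubled.)

**Outline of the proof.** We cover $B$ by an in-tree and an out-tree. The in-tree leaves each sink at most once. The out-tree may branch, but each extra branch requires an extra leaf, and its leaves are sources.

### 3.1 Proof of Theorem 2: Two Trees

Fix a node $r$ of $H$. Take a spanning out-tree of $H$ rooted at $r$, and repeatedly delete leaves that are not sources. Here a leaf is a node without children. The resulting out-tree $O$ contains every source, and all its leaves are sources. Symmetrically, let $I$ be an in-tree rooted at $r$ that contains every sink and whose leaves are all sinks.

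Since $A$ is acyclic in $H$, every node can be reached along $A$ from a source and can reach a sink along $A$. So $r$ reaches every node in $O\cup A$, and every node reaches $r$ in $A\cup I$. Thus $A\cup I\cup O$ is strongly connected, and the minimality of $B$ gives

$$
B\subseteq I\cup O. \tag{2}
$$

At most one arc of $I$ leaves any node, so $d_I^+(T)\le|T|$. In $O$, mark one outgoing arc at each node that is not a leaf. A tree has one arc fewer than it has nodes, so the number of unmarked arcs is the number of leaves minus one, which is less than $|S|$. At most $|T|$ marked arcs leave sinks, so $d_O^+(T)\le|T|+|S|$. By (2),

$$
d_B^+(T)\le2|T|+|S| .
$$

Reversing all arcs exchanges $S$ with $T$ and $O$ with $I$, and gives $d_B^-(S)\le2|S|+|T|$. The sum of the two inequalities is $\Lambda\le3\rho$. □

### 3.2 Improving the Factor to 5/2

The count above charges three units to every source and every sink. We now show that at most half of them need the third unit.

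**Theorem 3.** *If $A$ is infeasible and $B$ is a minimal augmentation of $A$, then (1) holds with $\alpha=5/2$. Consequently, Algorithm 2.1 returns a solution of cost at most $\frac52\,OPT$.*

Keep $r$, $I$ and $O$ as in Section 3.1, and define the following sets.

| Sinks | Sources |
|---|---|
| $T_1$: those left by an arc of $I-O$ | $S_1$: those entered by an arc of $O-I$ |
| $T_2$: those left by an arc of $O$ | $S_2$: those entered by an arc of $I$ |
| $T_3$: the leaves of $I$ | $S_3$: the leaves of $O$ |

Let $T^*=T_1\cap T_2\cap T_3$ and $S^*=S_1\cap S_2\cap S_3$.

**Lemma 1.** $|T^*|\le|S-S_2|$, *and symmetrically* $|S^*|\le|T-T_2|$.

**Proof.** We map $T^*$ injectively into $S-S_2$. Let $t\in T^*$, and let $e$ be the arc of $I-O$ that leaves $t$. As $t$ is a sink, $e\in B$. Let $Y$ be the set of nodes reachable from $t$ in $H-e$.

In $H-e$, the root $r$ still reaches every node through $O\cup A$. If $r$ were in $Y$, then $t$ would reach the head of $e$ in $H-e$, and $H-e$ would be strongly connected. Hence $r\notin Y$. No arc other than $e$ leaves $Y$, so every path from a node of $Y$ to $r$ stays in $Y$ until it leaves $t$ along $e$. Since $t$ is a leaf of $I$, no other node of $I$ has $t$ on its $I$-path to $r$. It follows that $t$ is the only node of $I$ in $Y$.

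Since $t\in T_2$, we can follow $O$ from $t$ to a leaf $s\ne t$ of $O$. This leaf is a source, and it lies in $Y$ because $e\notin O$. So $s$ is not a node of $I$, and $s\in S-S_2$. Moreover, on every path from $s$ to $r$, the first node of $I$ is $t$. Thus $s$ determines $t$, and the map $t\mapsto s$ is injective. □

**Proof of Theorem 3.** By (2), an arc of $B$ that leaves a sink is an arc of $I-O$, a marked arc of $O$, or an unmarked arc of $O$. This gives the first inequality below, and symmetry gives the second:

$$
d_B^+(T)\le|T_1|+|T_2|+|S_3|,\qquad d_B^-(S)\le|S_1|+|S_2|+|T_3| .
$$

A sink outside $T^*$ belongs to at most two of the $T_j$, and likewise for sources. Hence $\Lambda\le2\rho+|S^*|+|T^*|$.

Since $S^*\subseteq S_2$ and $T^*\subseteq T_2$, Lemma 1 bounds $|S^*|+|T^*|$ both by $|S|$ and by $|T|$. Therefore

$$
\Lambda\le2\rho+\min\{|S|,|T|\}\le\tfrac52\rho .
$$

Theorem 1 gives the bound on the cost. □

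### 3.3 A Tight Example

Melkonian and Tardos (2005, Section 3.1) give a tree of opposite arc pairs with $\Lambda=5k$ and $\rho=2k+2$ to show the limit of their proof technique. Such a tree can be turned into a bad instance for the algorithm itself. We price each arc at the rate at which the dual loads it, and add slightly overpriced arcs that complete a Hamiltonian cycle. Danciu and Ibrahimpur (2026, Theorem 3.5) use this device for the undirected two-edge-connectivity problem.

**Theorem 4.** *For every $k\ge2$ there is an instance on $2k+1$ nodes with $OPT\le2k+3$ on which Algorithm 2.1 returns a solution of cost $5k$, however ties are broken.*

**Proof.** The nodes are $w$ and $u_i,v_i$ for $1\le i\le k$. Let $F$ consist of the following four arcs for each $i$.

| Arc | $v_i\to u_i$ | $u_i\to v_i$ | $w\to v_i$ | $v_i\to w$ |
|---|---|---|---|---|
| Cost | 0 | 2 | 2 | 1 |

The set $F$ is a spanning tree with each edge replaced by two opposite arcs. So $F$ is feasible, none of its proper subsets is feasible, and $c(F)=5k$.

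Add $k$ extra arcs of cost $2+1/k$ each, namely $u_i\to v_{i+1}$ for $i<k$ and $u_k\to w$. The Hamiltonian cycle

$$
w\to v_1\to u_1\to v_2\to\dots\to v_k\to u_k\to w
$$

has cost $2k+3$.

The algorithm first adds the $k$ arcs of cost zero, with $y=0$. The sinks are then $w$ and the $u_i$, and the sources are $w$ and the $v_i$. An increase of $\theta$ loads an arc by $\theta$ if its tail is a sink, and by a further $\theta$ if its head is a source. The load is thus $0$ on $v_i\to u_i$, it is $\theta$ on $v_i\to w$, and it is $2\theta$ on all other arcs.

The increase stops at $\theta=1$, when every arc of $F$ is tight and no extra arc is. From then on, a tight arc of $F-A$ is available as long as $A$ is infeasible, so $y$ never changes again. The output is therefore a feasible subset of $F$, and it must equal $F$. □

The ratio $5k/(2k+3)$ exceeds two for $k\ge7$ and tends to $5/2$. So the conjectured bound $2-2/n$ is false, and by Theorem 3 the supremum of $c(A_f)/OPT$ over instances with $OPT>0$ is exactly $5/2$.

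## 4. Future Directions

By Theorem 4, a better guarantee requires a change in the algorithm. Danciu and Ibrahimpur (2026) improved a tight primal-dual bound for undirected two-edge-connectivity by raising additional dual variables at a different rate. It would be interesting to know whether a similar change brings the directed algorithm below 5/2.
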